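# On the Price of Actionability

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions predict outcomes in order to improve them, yet even a perfect outcome prediction is seldom the best guide to action. How much more does a decision maker need in order to act well than to predict well? We answer this question for three resources when the outcome is a monotone Boolean function of latent states.

Suppose that $d$ adaptive tests determine the outcome and that an action changes at most $k$ states, with $k$ fixed. To come within $\varepsilon$ of the optimal action value for every such outcome, $\tilde\Theta\big(d(\sqrt d/\varepsilon)^k\big)$ tests per individual are necessary and sufficient. The largest error rate at which a predictor is guaranteed to support such a policy is $\tilde\Theta\big(\varepsilon(\varepsilon/\sqrt d)^k\big)$. Neither bound depends on the number of latent states. Both allow arbitrary action costs, and arbitrarily correlated states subject to independent noise.

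With $s$ independent states and $k\ge2$, learning a predictor this accurate can take $2^{s-o(s)}$ examples. Learning to act takes only $\exp\big(\tilde\Theta(\sqrt s/\varepsilon)\big)$. It is achieved by predicting a different target, namely the chance that a good outcome survives a small random setback. All three upper bounds follow from one structural theorem: little action value is lost by using only actions that remain pivotal under noise of rate about $1/\sqrt d$.

## 1 Introduction

Consider a hospital that wants its patients to recover after discharge. Recovery depends on many latent states, such as nutrition, access to medication and support at home. The hospital has a protocol of tests that predicts who will recover, and it can afford to address a few problems for each patient. How many further tests does it need to decide which problems to address? If it has only a fitted model of recovery, how accurate must that model be? If it has only past records, how many does it need, and what should it learn from them?

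Liu, Barocas, Kleinberg and Levy (2023) introduced a model of states, measurements and actions in which such questions can be posed. They proved that measuring the outcome maximizes the value of action only in degenerate cases, and that a *pivotal* measurement, which reports whether a given action would change the outcome, does better. In their analysis the outcome function is known, and every Boolean function of the states counts as one measurement. It leaves open what actionable information costs to obtain.

The best general answer we know of is exhaustive search. If a decision tree of depth $d$ computes the outcome, exploring $O(d^k)$ of its paths finds all minimal successful changes of at most $k$ states (Blanc, Koch, Lange and Tan, 2022). That takes $O(d^{k+1})$ tests. The accompanying lower bound in that work concerns a worst-case individual, whereas action value is an average over a population.

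For monotone outcomes, we show that each state an action may change multiplies the price by $\sqrt d/\varepsilon$, where $\varepsilon$ is the tolerated loss of action value. The same factor governs measurement and accuracy.

| Resource | To predict | To act with loss $\varepsilon$ |
|---|---|---|
| Tests per individual | $d$ | $\tilde\Theta\big(d(\sqrt d/\varepsilon)^k\big)$ |
| Tolerable predictor error | $\varepsilon$ | $\tilde\Theta\big(\varepsilon(\varepsilon/\sqrt d)^k\big)$ |
| Examples ($d=s$ independent states) | $\exp\tilde\Theta(\sqrt s/\varepsilon)$ | $\exp\tilde\Theta(\sqrt s/\varepsilon)$ |

The last column is the contribution of this paper. Its entries are worst-case over outcomes and hold for fixed $k$ and $C/\sqrt d\le\varepsilon\le1/C$, where $C$ is a constant. Tildes hide powers of $\log(d/\varepsilon)$.

We set up the model in Section 2 and show in Section 3 how an accurate predictor can mislead. Section 4 proves the structural theorem, the three upper bounds and the matching lower bounds. Section 5 discusses related work and the origins of our techniques.

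## 2 Model

We use the Boolean model of Liu et al. (2023), with measurements of individual states and with actions that may change several states. The decision maker is called the *planner*.

- *States.* There are $s$ binary latent states. We identify an individual with the set $X\subseteq[s]$ of states that have value 1. The population $\mu$ is assumed to be **$\beta$-smooth**: it is a mixture of product distributions whose marginals lie in $[\beta,1-\beta]$. Here $\beta\in(0,1/2]$ is a constant. Any distribution becomes $\beta$-smooth when each state is independently flipped with probability $\beta$.
- *Outcome.* The outcome is $Y=f(X)\in\{0,1\}$, where $f$ is monotone nondecreasing.
- *Measurements.* A *test* reveals one state. Tests may be chosen adaptively and at random.
- *Actions.* An action is a set $T\subseteq[s]$ with $|T|\le k$, and it changes $X$ to $X\cup T$. Its cost is $c(T)\in[0,\infty]$, with $c(\emptyset)=0$. Infinite costs encode unavailable actions.

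We may assume that $c$ is nondecreasing under inclusion. Otherwise, carry out each action through its cheapest superset, which can only help because $f$ is monotone.

### 2.1 Prediction task and depth

The outcome has *depth at most $d$* if it is computed by a decision tree that makes at most $d$ tests, never repeating one. We take $d\ge2$. Every outcome has depth at most $s$, but $s$ may be exponentially larger than $d$. A *predictor* is any function $h:\{0,1\}^s\to\{0,1\}$, and its *error* is $\Pr(h(X)\ne Y)$.

### 2.2 Intervention task and regret

A policy that takes action $T$ has *action value* $\mathbb E[f(X\cup T)-c(T)]-\mathbb E[Y]$. Its *regret* is the amount by which this falls short of the value attained with full knowledge of $f$ and $X$:

$$\mathrm{Reg}=\mathbb E[v(X)]-\mathbb E[f(X\cup T)-c(T)],\qquad v(x)=\max_{|T|\le k}\{f(x\cup T)-c(T)\}.$$

An action $T$ is a *repair* for $x$ if $f(x\cup T)=1$. It is *minimal* if no proper subset is a repair, in which case it is disjoint from $x$. A minimal repair of size one is a pivotal state in the sense of Liu et al.

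To *select from* a list of actions means to take its cheapest member if that costs at most 1, and otherwise to do nothing.

## 3 Illustrative example with one relevant state

Let $s=2^m\ge4$ and $k=1$. The states are independent and uniform, and $Y=X_1$. Changing state 1 costs $1/2$ and all other changes are free, so the optimal action value is $1/4$.

Label the other states by the nonzero vectors of $\mathbb F_2^m$, and let $\lambda(x)$ be the sum of the labels in $x$. Define $h(x)=1$ if $x_1=1$ or $\lambda(x)=0$. This predictor has error $1/(2s)$.

For more than half of the individuals with $Y=0$, either $\lambda(x)=0$ or the state labeled $\lambda(x)$ has value 0. In both cases $h$ promises a good outcome at no cost, and the promise is false. A planner who optimizes against $h$ therefore loses at least half of the action value, however large $s$ is.

These false repairs are fragile, since changing one more irrelevant state destroys them. This suggests discarding fragile repairs. True repairs can be fragile too: under majority rule, a pivotal state stops being pivotal when one other state changes. However, only an $O(1/\sqrt s)$ fraction of individuals then have a pivotal state. We will show that for every monotone outcome, the individuals who depend on fragile repairs are rare.

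## 4 Main results: monotone Boolean outcomes

Throughout, $f$ is monotone and has depth at most $d$. Put

$$N=\sum_{j\le k}\binom dj,\qquad \Lambda_0=\frac2\beta\sqrt{2d\ln(N+1)},\qquad \Lambda=8(k+1)\lceil\log_2 2N\rceil\,\Lambda_0 .$$

Thus $\Lambda=O(\beta^{-1}k^{5/2}\sqrt d\,\log^{3/2}d)$. We write $x\cup j$ for $x\cup\{j\}$, and $\Delta_jF(x)=F(x\cup j)-F(x\setminus j)$.

### 4.1 Robust repairs

Fix $\eta\in(0,1/2]$. Let $S$ be a random set that contains each state independently with probability $\eta$.

**Definition 1.** An action $T$ is a **robust repair** for $x$ if, with probability at least $0.9$, it is a minimal repair for both $x\setminus S$ and $x\cup S$. We call such a set $S$ *harmless* for $(x,T)$.

A harmless $S$ is disjoint from $T$. By monotonicity, $T$ is then a minimal repair for every $x'$ with $x\setminus S\subseteq x'\subseteq x\cup S$, including $x$ itself. Robustness depends on neither the costs nor the population.

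Let $v_\eta(x)$ be the maximum of $0$ and of $1-c(T)$ over the robust repairs $T$ of $x$.

**Theorem 4.1 (Robust repairs suffice).** *For every $\beta$-smooth population and every cost function,*

$$\mathbb E[v(X)-v_\eta(X)]\le20\,\eta\Lambda .$$

The proof has two steps. We first show that the existence of an affordable repair is stable under noise. We then show that a particular repair can be chosen stably.

For a function $\pi$ on $\{0,1\}^s$ with any range, define its total influence under $\nu$ by

$$I_\nu(\pi)=\sum_j\Pr_{X\sim\nu}\big(\pi(X\cup j)\ne\pi(X\setminus j)\big).$$

In the next two lemmas, $\nu$ is any product distribution with marginals $q_j\in[\beta/2,1-\beta/2]$. A family of actions is *down-closed* if it contains all subsets of its members.

**Lemma 4.2.** *Every $x$ has at most $N$ minimal repairs. If $\mathcal G$ is a down-closed family of actions and $F_{\mathcal G}(x)$ indicates that $x$ has a repair in $\mathcal G$, then $I_\nu(F_{\mathcal G})\le\Lambda_0$.*

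*Proof.* For $\sigma\subseteq[d]$ with $|\sigma|\le k$, define the *$\sigma$-run* on $x$ as follows. Follow the tree, answering 1 without looking at the steps in $\sigma$, and answering truthfully at all other steps.

If $T$ is a minimal repair, the tree tests every element of $T$ on input $x\cup T$, since an untested element could be dropped. Hence the run on $x\cup T$ is a $\sigma$-run, with $\sigma$ the set of steps at which $T$ is tested. The pair $(x,\sigma)$ determines $T$, which proves the first claim.

List $\mathcal G$ as $T_1,T_2,\dots$ in order of nondecreasing size. Set

$$f_l(x)=f(x\cup T_l),\qquad F_0=0,\qquad F_l=\max_{i\le l}f_i,\qquad G_l=F_l-F_{l-1}=f_l(1-F_{l-1}).$$

Let $Q_l(x)$ be the set of states outside $T_l$ that the tree tests on $x\cup T_l$. Whether $j\in Q_l(x)$ does not depend on $x_j$. If $j\notin Q_l(x)$, then $\Delta_jf_l(x)=0$, and so $\Delta_jG_l(x)=-f_l(x)\Delta_jF_{l-1}(x)\le0$.

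Put $\xi_j=(X_j-q_j)/(q_j(1-q_j))$. Averaging $G_l\xi_j$ over $X_j$ gives $\Delta_jG_l$. Since $F_{\mathcal G}=\sum_lG_l$ is monotone,

$$I_\nu(F_{\mathcal G})=\sum_{l,j}\mathbb E[\Delta_jG_l]\le\sum_{l,j}\mathbb E\big[\mathbf 1\{j\in Q_l\}\Delta_jG_l\big]=\mathbb E\Big[\sum_lG_l\sum_{j\in Q_l}\xi_j\Big].$$

For each $x$, at most one $G_l(x)$ equals 1. The corresponding $T_l$ is a minimal repair, because its proper subsets occur earlier in the list. The right side is therefore at most $\mathbb E\max(0,\max_\sigma Z_\sigma)$, where $Z_\sigma$ is the sum of $\xi_j$ over the truthfully answered tests of the $\sigma$-run.

Each $Z_\sigma$ is a sum of at most $d$ martingale differences, each confined to an interval of length at most $4/\beta$. Hoeffding's lemma gives $\mathbb Ee^{\theta Z_\sigma}\le e^{2\theta^2d/\beta^2}$. For every $\theta>0$ it follows that

$$\mathbb E\max(0,\max_\sigma Z_\sigma)\le\frac{\ln(N+1)}\theta+\frac{2\theta d}{\beta^2}.$$

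The minimum of the right side is $\Lambda_0$. ∎

**Lemma 4.3.** *Let $\mathcal F$ be a down-closed family of actions. Order it by size, breaking ties uniformly at random. Let $\pi(x)$ be the first repair for $x$ in this order, or $\bot$ if there is none. Then $\pi(x)$ is a minimal repair unless it is $\bot$, and $\mathbb E\,I_\nu(\pi)\le\Lambda$.*

*Proof.* Minimality holds because subsets come first.

For $0\le\ell\le k$ and $1\le t\le\lceil\log_22N\rceil$, form a random family $\mathcal G_{\ell,t}$. It contains all members of $\mathcal F$ of size less than $\ell$, and each member of size $\ell$ independently with probability $2^{-t}$. This family is down-closed. We claim that for all $x\subseteq x'$,

$$\Pr\big(\pi(x)\ne\pi(x')\big)\le8\sum_{\ell,t}\Pr\big(F_{\mathcal G_{\ell,t}}(x)\ne F_{\mathcal G_{\ell,t}}(x')\big).\tag{1}$$

Every repair for $x$ is a repair for $x'$, so we may assume that $x'$ has a repair in $\mathcal F$. Let $\ell$ be the least size of one. Suppose that there are $a$ of this size, of which $b$ fail to repair $x$. The left side of (1) is $b/a$.

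These $a$ repairs are minimal, so $a\le N$ and we can choose $t$ with $2a\le2^t<4a$. If exactly one of them is sampled into $\mathcal G_{\ell,t}$, and it is one of the $b$, then $F_{\mathcal G_{\ell,t}}$ separates $x$ from $x'$. This has probability

$$b\,2^{-t}(1-2^{-t})^{a-1}\ge\frac b{8a},$$

which proves (1). Apply (1) to the pairs $(X\setminus j,X\cup j)$, average over $X$, sum over $j$, and use Lemma 4.2. ∎

*Proof of Theorem 4.1.* By linearity we may assume that $\mu$ is a product distribution. Fix a down-closed $\mathcal F$ and take $\pi$ from Lemma 4.3.

Let $U_1,\dots,U_s$ be independent and uniform on $[0,1]$, and put $S_t=\{j:U_j\le t\}$ and $S=S_\eta$. For $t\le\eta$, the law $\nu_t$ of $X\cup S_t$ is a product distribution with marginals in $[\beta/2,1-\beta/2]$. If $\pi(X\cup S)\ne\pi(X)$, then $\pi(X\cup S_t)$ changes at some time $U_j\le\eta$. Conditioning on $U_j$ and summing over $j$ gives

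$$\Pr\big(\pi(X\cup S)\ne\pi(X)\big)\le\int_0^\eta\mathbb E\,I_{\nu_t}(\pi)\,dt\le\eta\Lambda .$$

The same bound holds for $X\setminus S$.

Suppose that $x$ has a repair in $\mathcal F$ but no robust repair in $\mathcal F$. For every realization of $\pi$, the values $\pi(x\setminus S),\pi(x),\pi(x\cup S)$ then fail to coincide with probability more than $0.1$. Such individuals therefore have mass at most $20\eta\Lambda$.

Finally, the families $\mathcal F_u=\{T:c(T)\le u\}$ are down-closed, and

$$v(x)-v_\eta(x)=\int_0^1\mathbf 1\{x\text{ has a repair in }\mathcal F_u\text{ but no robust repair in }\mathcal F_u\}\,du .$$

Taking expectations completes the proof. ∎

In the next three subsections, $\varepsilon\in(0,1)$ and $\eta=\varepsilon/(40\Lambda)$. Restricting to robust repairs then loses at most $\varepsilon/2$.

### 4.2 Action from a budget of tests

Here the planner knows $f$ but not $X$. For any set $A$, however large, the counterfactual outcome $f(X\cup A)$ can be evaluated with $d$ tests. The planner can therefore examine many hypothetical changes at once. Robustness ensures that the irrelevant changes do not mask the relevant ones.

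**Theorem 4.4 (Tests sufficient for action).** *There is a randomized procedure that uses*

$$O\Big(kd\log d\cdot\log(2/\varepsilon)\cdot(40\Lambda/\varepsilon)^k\Big)$$

*tests and returns a list of repairs. For every $\beta$-smooth population and every cost function, selecting from this list has regret at most $\varepsilon$. The procedure needs to know neither the population nor the costs.*

*Proof.* One trial on individual $x$ runs as follows.

1. Draw $S$ and evaluate $f(x\cup S)$. Stop if it is 0. Otherwise let $Q$ be the set of elements of $S$ on the path followed, so that $|Q|\le d$. Call $A\subseteq Q$ *essential* if $f(x\cup(S\setminus A))=0$.
2. Start with $R=\emptyset$. While $|R|<k$ and $Q\setminus R$ is essential, halve $Q\setminus R$ repeatedly, keeping the first half if it is essential and the second half otherwise. Add the last remaining element to $R$.
3. Put $R$ on the list if $f(x\cup R)=1$.

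A trial uses $O(k\log d)$ evaluations.

Let $T$ be a robust repair for $x$, and suppose that $S=T\cup S'$ with $S'$ harmless. For $A\subseteq S$ we then have $f(x\cup A)=1$ exactly when $T\subseteq A$. Hence $T\subseteq Q$, a set is essential exactly when it meets $T$, and the trial lists $T$.

On harmless sets, the map $S'\mapsto S'\cup T$ is injective and multiplies probabilities by $(\eta/(1-\eta))^{|T|}\ge\eta^k$. So each trial lists $T$ with probability at least $0.9\eta^k$.

After $\lceil2\eta^{-k}\ln(2/\varepsilon)\rceil$ trials, a cheapest robust repair is missed with probability at most $\varepsilon/2$. The planner's payoff is never negative, so its expectation given $x$ is at least $v_\eta(x)-\varepsilon/2$. Now apply Theorem 4.1. ∎

A trial lists at most one action, so the proof also shows that each individual has at most $\eta^{-k}/0.9$ robust repairs. This one shortlist serves every planner, whatever interventions that planner has available.

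### 4.3 Action from an imperfect predictor

Now the planner observes $X$ and knows $\mu$ and $d$, but has only a predictor $h$ in place of $f$. We assume nothing about $h$ except its error. By Section 3, some of its recommendations must be filtered out.

First let $\mu$ be a product distribution with marginals $q_i$. For a Boolean function $\phi$, let $\bar\phi(y)=\mathbb E\,\phi(y')$, where $y'$ is obtained from $y$ by redrawing the states in $S$ from $\mu$. Call state $i$ *decisive for $\phi$ at $y$* if $\Delta_i\bar\phi(y)\ge1/2$.

**Definition 2.** An action $T$ disjoint from $x$ is **endorsed** at $x$ if $h(x\cup T)=1$ and every $i\in T$ is decisive for $h$ at $x\cup T$.

If $\mu$ is a mixture, the planner first draws a component from its posterior given $X$, and uses that component in this definition.

**Theorem 4.5 (Accuracy sufficient for action).** *Suppose that $h$ has error*

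$$\delta\le\frac\varepsilon{96}\Big(\frac{\beta^2\varepsilon}{80\Lambda}\Big)^k .$$

*Then, for every cost function, selecting from the endorsed actions has regret at most $\varepsilon$.*

The filter works because it limits the number of individuals that any one error of $h$ can mislead.

*Proof.* We show that for product $\mu$ and any error $\delta$,

$$\mathrm{Reg}\le20\eta\Lambda+48\,\delta\,\big(2/(\eta\beta^2)\big)^k.\tag{2}$$

This bound is affine in $\delta$, and posterior sampling gives the component and $X$ their correct joint law. Hence (2) extends to mixtures by averaging, and the theorem follows.

*Few states are decisive.* Given $y$, the coordinates of $y'$ are independent with means $m_i=(1-\eta)y_i+\eta q_i$. We have $m_i(1-m_i)\ge\eta\beta(1-\eta)$ and $\Delta_i\bar\phi(y)=(1-\eta)\mathbb E\Delta_i\phi(y')$. By Bessel's inequality,

$$\sum_im_i(1-m_i)\big(\mathbb E\Delta_i\phi(y')\big)^2\le\operatorname{Var}\phi(y')\le\tfrac14 .$$

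So at most $K=1/(\eta\beta)$ states are decisive for $\phi$ at $y$.

*Robust repairs are decisive.* Let $T$ be robust for $x$, and put $y=x\cup T$. Considering harmless $S$ shows that

$$\bar f(y)\ge0.9,\qquad\bar f(y\setminus i)\le0.1\quad\text{for all }i\in T.\tag{3}$$

*Few individuals are misled.* Let $E$ be the set of $z$ with $h(z)\ne f(z)$ or $|\bar h(z)-\bar f(z)|>0.15$. Redrawing preserves $\mu$, so $\mathbb E|\bar h-\bar f|\le\delta$ and $\mu(E)\le8\delta$. Say that $z\in E$ *exposes* $x$ in any of the following cases:

1. $z=x\cup T$ for an endorsed $T$;
2. $z=x\cup T$ for a robust repair $T$;
3. $z=(x\cup T)\setminus i$ for a robust repair $T$ and some $i\in T$.

Fix $z$. In the first two cases, $T$ consists of states decisive at $z$, for $h$ and $f$ respectively. Each case thus allows at most $(K+1)^k$ choices of $x$. In the third case, (3) leaves at most $K$ choices of $i$, and then at most $(K+1)^{k-1}$ choices of $T\setminus i$.

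Every $x$ exposed by $z$ differs from $z$ in at most $k$ states, so $\mu(x)\le\beta^{-k}\mu(z)$. The exposed individuals therefore have mass at most $24\delta(2K/\beta)^k$.

If $x$ is not exposed, every endorsed action is a repair. Every robust repair is also endorsed, by (3) and $0.8-2(0.15)=1/2$. The planner then receives at least $v_\eta(x)$. If $x$ is exposed, the payoff is at least $-1\ge v_\eta(x)-2$. Together with Theorem 4.1, this proves (2). ∎

### 4.4 Action from observational data

Now let $f$ be an unknown monotone function of $s$ states, so that $d=s$. The population is a known product distribution with marginals in $[\beta,1-\beta]$. The planner has independent examples $(X,Y)$, and observes $X$ for each new individual.

One approach is to learn a predictor and apply Theorem 4.5. For $k\ge2$ this requires error $o(1/\sqrt s)$. By Theorem 4.7(b) below, so does any guarantee based on the error rate alone.

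That accuracy is very expensive. Under the uniform distribution, let $f$ be 0 below the middle layer of the cube, 1 above it, and random on it. The layer has mass $\Theta(1/\sqrt s)$, so the expected error remains $\Omega(1/\sqrt s)$ until half of its $2^{s-o(s)}$ points have been seen.

The planner does better by learning a different target.

**Definition 3.** The **resilience** of $y$ is $r(y)=\Pr_S\big(f(y\setminus S)=1\big)$.

**Theorem 4.6 (Data sufficient for action).** *Fix $k$ and $\beta$. From $\exp\big(\tilde O(\sqrt s/\varepsilon)\big)$ examples one can construct an estimate $\hat r$ of $r$ with the following property. For every cost function, selecting from the actions with $\hat r(X\cup T)\ge1/2$ has expected regret at most $\varepsilon$.*

*Proof.* By monotonicity, $r(y)>0$ implies $f(y)=1$. Also, $r(x\cup T)\ge0.9$ for every robust repair $T$. Suppose that $|\hat r-r|\le0.4$ at all points $x\cup T$ with $|T|\le k$. Then the planner's list contains only repairs, and it contains all robust repairs.

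The points where this inequality fails have mass at most $7\|\hat r-r\|^2$, with the norm taken in $L^2(\mu)$. Each is reachable from at most $(s+1)^k$ individuals. As in the previous proof,

$$\mathrm{Reg}\le\varepsilon/2+14\big((s+1)/\beta\big)^k\|\hat r-r\|^2 .$$

It suffices to achieve $\mathbb E\|\hat r-r\|^2\le2\tau$, where $\tau=\frac\varepsilon{56}(\beta/(s+1))^k$.

Let $\mu'$ be the law of $X\setminus S$, which has marginals $q_i'=(1-\eta)q_i$. Let

$$\chi_U(x)=\prod_{i\in U}\frac{x_i-q_i}{\sqrt{q_i(1-q_i)}}\qquad(U\subseteq[s])$$

be the standard orthonormal basis for $\mu$, and let $\chi'_U$ be the one for $\mu'$. Write $f=\sum_U\alpha_U\chi'_U$, so that $\sum_U\alpha_U^2\le1$. Averaging over $S$ one coordinate at a time gives

$$r=\sum_U\rho_U\alpha_U\chi_U,\qquad\rho_U=\prod_{i\in U}\sqrt{\frac{(1-\eta)(1-q_i)}{1-q_i'}}\le e^{-\eta|U|/2}.$$

The likelihood ratio $\omega=\mu'/\mu$ is at most $e^{\eta s/\beta}$. For $X\sim\mu$, the variable $Y\omega(X)\chi'_U(X)$ therefore has mean $\alpha_U$ and second moment at most $e^{\eta s/\beta}$.

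Estimate each $\alpha_U$ with $|U|\le D$ by averaging this variable over $m$ examples, and replace the other coefficients by zero. The resulting $\hat r$ satisfies

$$\mathbb E\|\hat r-r\|^2\le e^{-\eta D}+(s+1)^De^{\eta s/\beta}/m .$$

Take $D=\lceil\eta^{-1}\ln(1/\tau)\rceil=\tilde O(\sqrt s/\varepsilon)$ and $m=\lceil(s+1)^De^{\eta s/\beta}/\tau\rceil$. Since $\eta s/\beta\le\sqrt s$, this is $\exp\big(\tilde O(\sqrt s/\varepsilon)\big)$ examples. ∎

### 4.5 Matching lower bounds

All three bounds are tight even for independent uniform states and free actions.

**Theorem 4.7 (The price of actionability is unavoidable).** *For each $k\ge1$ there is a constant $C$ such that the following hold whenever $C/\sqrt d\le\varepsilon\le1/C$, the population is uniform, and $c\equiv0$.*

*(a) There is a monotone outcome of depth at most $d$ for which every policy using at most $d(\sqrt d/\varepsilon)^k/(C\ln^4d)$ tests has regret greater than $\varepsilon$.*

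*(b) Let $s=d$. There is a predictor $h$ such that every policy has regret greater than $\varepsilon$ for some monotone outcome on which $h$ has error at most $C\varepsilon(\varepsilon/\sqrt d)^k$.*

*(c) Let $s=d$. Every learner using at most $2^{\sqrt s/(C\varepsilon)}$ examples has expected regret greater than $\varepsilon$ for some monotone outcome.*

The constructions use many random conjunctions, or *terms*, of width $w\approx\sqrt d/\varepsilon$. For an $\varepsilon$ fraction of individuals, the terms that lack $k$ states outnumber the satisfied terms by a factor of order $w^k$.

*Proof.* Implied constants depend only on $k$. Since $d\ge C^4$, we may assume that $d$ is large. No policy beats $v(x)$ on any individual, so it suffices to exhibit regret on part of the population.

**Random terms.** Let $n=2\lfloor d/4\rfloor$ and $w=\lceil\gamma\sqrt n/\varepsilon\rceil$, where $\gamma$ is a small absolute constant. For large $C$ we have $\sqrt n\le w\le n/(10k)$. Put

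$$g=n/w,\qquad H=\binom wk=\Theta\big((\sqrt d/\varepsilon)^k\big),\qquad W=\{a\subseteq[n]:n/2-g\le|a|\le n/2\}.$$

The window $W$ contains at least $g$ layers, each of mass $\Omega(1/\sqrt n)$. We fix $\gamma$ so that $\mu(W)\ge1000\varepsilon$.

A random term $A$ is a uniform $w$-subset of $[n]$. For $|a|=\ell$, let $p_j(\ell)=\Pr(|A\setminus a|=j)$, and put $p=p_0(n/2)\le2^{-w}$.

For $\ell\ge w$ we have $p_0(\ell-1)/p_0(\ell)=1-w/\ell$. This ratio is at least $e^{-4/g}$ when $|\ell-n/2|\le g$, and at most $e^{-2/g}$ when $\ell\le n/2$. Hence

$$e^{-4}p\le p_0(\ell)\le e^4p\quad\text{for }|\ell-n/2|\le g,\qquad\sum_{\ell\le n/2+g}p_0(\ell)=O(gp).\tag{4}$$

For $a\in W$ of size $\ell$, we also have

$$p_k(\ell)=p_0(\ell)\,H\,\binom{n-\ell}k\Big/\binom{\ell-w+k}k\ge e^{-4}pH.\tag{5}$$

**Part (b).** Only the first $n$ states will matter. Let $h(a)=\mathbf 1\{|a|>n/2+g\}$. Draw $L=\lceil e^4/(pH)\rceil$ independent terms. Since $pH\le1$, we have $Lp=O(1/H)$. Let $f(a)=1$ if $h(a)=1$ or $a$ contains a term.

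A fixed term is contained in a $p_0(\ell)$ fraction of layer $\ell$. By (4), for every choice of terms the error of $h$ is

$$O(Lgp/\sqrt n)=O(\varepsilon/H).$$

Fix $a\in W$. By (5), it has a repair with probability at least $1-1/e$ over the terms. The policy's action $T$ is independent of the terms, and $|a\cup T|\le n/2+g$. So $T$ succeeds with probability at most $Le^4p=o(1)$. The regret, averaged over $f$, is at least $\mu(W)/2>\varepsilon$.

**Part (c).** Use the same random $f$, and allow $m\le2^{w/2}$ examples. Call a term *seen* if it is contained in an example of size at most $n/2+g$. Reveal the seen terms and their indices to the learner. They determine all the labels.

Given the example points, each term is seen with probability at most $me^4p\le1/2$. Conditionally on everything revealed, an unseen term therefore has density at most 2 relative to a uniform term. For a new individual in $W$, the chosen action completes an unseen term with probability at most $2Le^4p=o(1)$.

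The expected number of seen terms is $O(m)$. A new individual lacks at most $k$ states of a given term with probability at most $(w+1)^k2^{-w}$. Seen terms thus contribute $O((w+1)^k2^{-w/2})=o(\varepsilon)$ to the success probability. The average regret is again at least $\mu(W)/2$.

**Part (a).** Draw $L=\lceil1/p\rceil$ independent terms. Put $J=\lceil\ln d\rceil$, and give each term its own *block* of $b=\lfloor d/(2J)\rfloor$ further states. Write $G(u)=\Pr(\mathrm{Bin}(b,1/2)\ge u)$, and let $t$ be the largest integer with $G(t)\ge1/H$.

Call $a=X\cap[n]$ the *address*. Let $f=1$ if the address contains more than $J$ terms, or if it contains a term whose block has at least $t$ ones. This function is monotone. Reading the address and then at most $J$ blocks shows that its depth is at most $n+Jb\le d$.

Call $a\in W$ *typical* if both of the following hold:

- no set $a\cup T$ with $|T|\le k$ contains more than $J$ terms;
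- at least $e^{-4}H/2$ terms have exactly $k$ states outside $a$.

By (4), the first condition fails with probability at most $(n+1)^k(2e^4)^J/J!=o(1)$. By (5) and Chebyshev's inequality, the second fails with probability $o(1)$. Fix terms for which typical addresses have mass at least $\mu(W)/2$. Given a typical address, a repair exists with probability at least $1-\exp(-e^{-4}/2)>0.009$.

We next need a tail estimate. With $u=\sqrt{b/\ln d}$, we claim that

$$G(t-k-u)=O(1/H).\tag{6}$$

Hoeffding's inequality gives $t\le b/2+O(\sqrt{b\ln d})$. For $0\le j\le t+u+1$, the ratio of the binomial masses at $j+1$ and $j$ is therefore $(b-j)/(j+1)\ge1-O(1/u)$. For $j\le t$, each of the $\lfloor u\rfloor$ masses after $j$ is then at least a constant times the mass at $j$. This gives $G(j)\le(1+O(1/u))\,G(j+1)$. Iterating $O(u)$ times from $G(t+1)<1/H$ proves (6).

Now fix a typical address, reveal it to the planner, and allow $B$ tests. Call a block *heavy* if it has at least $t-k$ ones before the action. Once $T$ is chosen, let the planner also read the blocks of the at most $J$ terms contained in $a\cup T$. This takes at most $d$ further tests, and the action can succeed only if one of these blocks is heavy.

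Untested states are independent and uniform, so we may generate the values of each block in the order in which they are tested. Call the first $b_0=\lfloor b/\ln^3d\rfloor$ values its *prefix*. A prefix is *unusual* if it has more than $b_0/2+u$ ones.

At most $B+d$ blocks are touched. When a block is first touched, its prefix is still uniform, and it is unusual with probability at most $e^{-2\ln^2d}$.

At most $(B+d)/b_0$ prefixes are read in full. At the moment a usual prefix is completed, its block is heavy with conditional probability at most

$$\Pr\big(\mathrm{Bin}(b-b_0,\tfrac12)\ge t-k-b_0/2-u\big)\le2G(t-k-u)=O(1/H).$$

The inequality holds because an independent $\mathrm{Bin}(b_0,1/2)$ variable is at least $b_0/2$ with probability at least $1/2$. By a union bound, the action succeeds with probability at most

$$O\Big(\frac{B+d}{b_0H}\Big)+(B+d)e^{-2\ln^2d}.$$

Since $b_0=\Theta(d/\ln^4d)$ and $H=\Omega(\sqrt d)$, this is below $0.004$ for the stated budget when $C$ is large. The regret is at least $0.005\,\mu(W)/2>\varepsilon$. ∎

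Being told $Y$ does not affect part (a), because $Y$ costs only $d$ tests. The same argument shows that Theorem 4.4 needs both of its assumptions. To drop smoothness, take $w=\lfloor n/(10k)\rfloor$ and condition the address on $W$. To drop monotonicity, give every address its own block, take $H=\binom nk$, and let $f$ indicate that this block has at least $t$ ones. In each case a small constant regret requires $\tilde\Omega(d^{k+1})$ tests, the cost of exhaustive search.

## 5 Further Related Work

**Prediction and allocation.** Perdomo (2023) compares the value of better prediction with that of wider access. Casacuberta and Hardt (2026) show that coarse effect estimates can support near-optimal allocation. These works ask who should receive a given treatment. The price studied here comes from deciding which treatment to give.

**Counterfactuals, recourse and improvement.** Blanc et al. (2022) find optimal counterfactuals of a monotone black box for a known, worst-case input. The count of minimal repairs in Lemma 4.2 is their enumeration argument. Pawelczyk et al. (2023) design recourse that survives noisy implementation, and Fokkema, Garreau and van Erven (2023) show that recourse can increase a classifier's risk. Attias et al. (2025) find that conservative classifiers are favored when agents can improve. To our knowledge, earlier work contains neither the population-level rates proved here nor a counterpart of Theorem 4.1.

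**Sources of the techniques.** O'Donnell and Servedio (2007) proved that monotone functions of depth $d$ have total influence $O(\sqrt d)$. Lemma 4.2 combines their use of sums along tree paths with the telescoping argument of Kane (2014) for unions of unate functions. Lemma 4.3 uses random priorities as in Broder (1997) and isolation by subsampling as in Valiant and Vazirani (1986). The three procedures draw, respectively, on group testing (Dorfman, 1943), randomized smoothing (Cohen, Rosenfeld and Kolter, 2019), and low-degree learning (Linial, Mansour and Nisan, 1993).

The sample bounds for predicting monotone outcomes are due to Bshouty and Tamon (1996) and Blais et al. (2015). The former also showed that error well below $1/\sqrt s$ is exponentially costly. Random terms were introduced by Talagrand (1996), and Kane (2012) used them as addresses in shallow monotone trees.

## 6 Conclusion

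For monotone outcomes, the worst-case gap between prediction and action is a factor of $(\sqrt d/\varepsilon)^k$, up to logarithms, in both measurement and accuracy. A small error rate alone is therefore weak evidence that a predictor can guide interventions. Resilience is a better target. It supports near-optimal action for every cost function, and it can be learned with the same sample exponent as the outcome, up to logarithms.

We have not optimized constants or logarithmic factors, and our lower bounds treat $k$ as fixed. It remains open how the price changes when tests are noisy, or when an action on one state propagates to others.
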